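# The Cyclic Days On Days Off Scheduling Problem: One Lower Bound Makes It NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Days On Days Off Scheduling Problem, identical workers must meet daily requests subject to local bounds on the lengths of their work and off periods and global bounds on their total workload. Nießen and Paschmanns showed that the problem is polynomial-time solvable without global bounds. We ask whether this remains true when every worker repeats their own plan cyclically.

We prove that the cyclic problem is strongly NP-complete even if the requests are exact and the only rule is a minimum length of off periods, given as part of the input. Together with a theorem of Gijswijt, this classifies every combination of bounds for exact requests. For request intervals, it remains open only what happens with both local upper bounds and no local lower bound.

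For instances without global bounds, and for instances without local lower bounds, we give a polynomial-time algorithm that either proves infeasibility or respects all bounds on the workers while missing each request by at most one worker. For the former class, errors in both directions must be allowed, and minimizing the workforce admits no polynomial-time approximation scheme, unless P = NP.

**Keywords:** complexity theory, personnel scheduling, cyclic scheduling

## 1 Introduction

Many organizations face a demand for staff that repeats over time. It is then convenient to give each employee a personal plan that repeats as well. Rules on consecutive work days and days off must hold across the end of one cycle and the beginning of the next.

The Days On Days Off Scheduling Problem (DODOSP) of Brunner et al. (2013) models such rules over a finite horizon. Nießen and Paschmanns (2024) determined its complexity. It is NP-complete when a lower bound on period lengths is combined with a bound on the total workload, and polynomial-time solvable when either ingredient is missing. They observed that their hardness proof carries over to the cyclic variant. They did not consider whether their algorithms do.

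Earlier work on cyclic scheduling does not settle this question. Cyclic staffing is tractable when each shift is a single block (Bartholdi et al., 1980). It is NP-complete for arbitrary patterns, for which Bartholdi (1981) also analyzed LP rounding. Assigning fixed periodic tasks to workers is circular-arc coloring. This is NP-complete in general (Garey et al., 1980), but polynomial for proper arcs (Orlin et al., 1981). Gijswijt (2005) extended the latter result to an integer decomposition theorem for nearly totally unimodular systems, and Eisenbrand and Niemeier (2012) extended it to fuzzy circular interval graphs. Rotating rosters, in which workers pass their plans on to one another, form a different model (Musliu et al., 2002).

Our main result is that a single local lower bound makes the cyclic DODOSP NP-complete. No global bound is needed. The hard instances lie close to the tractable cases above: if no two consecutive days had a positive request, they would be coloring problems for arcs of equal length. We complement this with an algorithm that handles all local bounds together and misses each request by at most one worker. This error does not depend on the cycle length, the workforce or the number of periods in a plan.

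Section 2 defines the problem and explains the main ideas. Section 3 contains the reduction. Section 4 develops the tools for the algorithms in Sections 5 and 6. Section 7 treats the minimization of the workforce, and Section 8 lists open questions.

## 2 Problem introduction

### 2.1 Formal definition

**Definition 1.** Given a cycle length $D$, a *plan* is a $D$-periodic map $x:\mathbb Z\to\{0,1\}$, where $1$ denotes a work day. Its maximal runs of ones are its *work periods*, and its maximal runs of zeros are its *off periods*. A constant plan counts as having a single period of length $D$. A *schedule* is a list of $N$ plans. Their sum is its *staffing*.

**Definition 2.** A plan is *admissible* if

- its work periods have lengths in $[l_w,u_w]$ and its off periods have lengths in $[l_o,u_o]$ (the *local bounds*), and
- it has at most $U_w$ work days and at most $U_o$ days off per cycle (the *global bounds*).

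> **Cyclic DODOSP**
>
> **Input:** Positive integers $D$ and $N$, local bounds in $\{1,\dots,D\}$, global bounds in $\{0,\dots,D\}$, and integer requests $0\le r_l^d\le r_u^d\le N$ for each day $d$ of the cycle.
>
> **Question:** Is there a *feasible* schedule, that is, $N$ admissible plans whose staffing lies in $[r_l^d,r_u^d]$ on every day $d$?

Numbers are encoded in binary. The requests are *exact* if $r_l^d=r_u^d=:r^d$ for all $d$. A local lower bound is *trivial* if it equals $1$, and the other four bounds are trivial if they equal $D$. Following Nießen and Paschmanns, we write LDODOSP for the case of trivial global bounds and UDODOSP for the case $l_w=l_o=1$.

Complementing all plans exchanges the indices $w$ and $o$ and replaces $[r_l^d,r_u^d]$ by $[N-r_u^d,N-r_l^d]$. We call this operation *complementation*. Table 1 summarizes the complexity of the problem.

| Requests | Bounds that may be nontrivial | Non-cyclic | Cyclic |
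|---|---|---|---|
| exact or intervals | any set with a local lower bound and a global bound | NP-complete | NP-complete (Nießen & Paschmanns) |
| exact or intervals | any set of local bounds containing $l_w$ or $l_o$ | P | **NP-complete** (Theorem 3) |
| exact | any subset of $u_w,u_o,U_w,U_o$ | P | P (Gijswijt; see Proposition 9) |
| intervals | any such subset without both $u_w$ and $u_o$ | P | P (Proposition 9) |
| intervals | any such subset with both $u_w$ and $u_o$ | P | open; see Theorem 10 |

*Table 1: Complexity of the DODOSP. The non-cyclic column is due to Nießen and Paschmanns (2024).*

### 2.2 Overview of main arguments

Over a finite horizon, local bounds can be handled by dealing the work periods to the workers in round-robin order. On a cycle, this returns every worker to their own plan when the number of periods per cycle is a multiple of $N$. Otherwise some workers need more periods than others, and we have to decide which periods they receive.

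Our reduction exploits this decision. Each worker can have at most $q+1$ work periods, and the requests require at least $qN+k$ in total. A worker with $q+1$ periods has to follow one of a few prescribed *tracks*. Neighboring tracks occasionally occupy two consecutive days. Following them splits these days between two workers and thereby creates an additional period. We group the tracks by the vertices of a graph so that a group helps only if all its tracks are followed. Doing this for two adjacent vertices requires more than $N$ workers within a short window.

The algorithms rest on an idea of Gijswijt (2005): a schedule can be rearranged into two teams, within each of which round robin does close up. Each team is described by difference constraints, so a fractional solution can be rounded team by team.

## 3 NP-completeness

We first check membership in NP. Eisenbrand and Shmonin (2006) proved that every nonnegative integer combination of vectors from a set $X\subseteq\{0,1\}^p$ is such a combination of at most $2p\log_2(4p)$ vectors from $X$. Apply this to the vectors $(x,1)$, where $x$ is one cycle of an admissible plan. A feasible instance then has a solution with $O(D\log D)$ distinct plans. These plans and their multiplicities form a certificate.

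**Theorem 3.** *The Cyclic DODOSP is strongly NP-complete, even if the requests are exact and lie in $\{0,1\}$ and $l_o$ is the only nontrivial bound. The same holds for $l_w$, with exact requests in $\{N-1,N\}$.*

*Proof.* By complementation it suffices to treat $l_o$. We reduce from Independent Set (Garey & Johnson, 1979). Let $H$ be a simple graph with $n$ vertices and edges $e_1,\dots,e_m$, where $m\ge1$. We ask for an independent set of size $k$, where $1\le k\le n$. Set

$$Z=2m+n,\qquad q=Z-k,\qquad g=2Z+3m+2,$$
$$N=Z+1,\qquad D=(q+1)g+m,\qquad l_o=g-1 .$$

Note that $q\ge 2m$. The only rule for a worker is that each work period starts at least $g$ days after the last day of the previous one.

Number the days of a cycle from $0$ to $D-1$. For $0\le a\le q$, *round* $a$ consists of the days $ag,\dots,ag+g-1$. The last $m$ days of the cycle belong to no round.

*Tracks.* There are $Z$ tracks, numbered $1,\dots,Z$. Each vertex $v$ owns $\deg(v)+1$ consecutive tracks. Label the $\deg(v)$ pairs $(\tau,\tau+1)$ of tracks of $v$ bijectively with the edges at $v$.

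For each edge $e_j$ and each of its endpoints $v$, let $(\tau',\tau'+1)$ be the pair of $v$ labeled $e_j$. Put $\varepsilon(\tau,2j-1)=1$ for all tracks $\tau\le\tau'$ of $v$. All other values of $\varepsilon$ are $0$. For $0\le a\le q+1$, define

$$s(\tau,a)=\min\{\lfloor a/2\rfloor,m\}+\varepsilon(\tau,a),\qquad t(\tau,a)=ag+m+2\tau+s(\tau,a).$$

Track $\tau$ consists of the days $t(\tau,0),\dots,t(\tau,q)$, repeated with period $D$. This is consistent with the formula, since $t(\tau,q+1)=t(\tau,0)+D$. The tracks have three properties.

**(a)** Each round contains exactly one day of each track, and none of these is among its first $m+1$ or last $m+1$ days. This follows from $m+2\le t(\tau,a)-ag\le g-m-2$.

**(b)** Within a round, the tracks appear in increasing order, since
$$t(\tau+1,a)-t(\tau,a)=2+\varepsilon(\tau+1,a)-\varepsilon(\tau,a).$$
This difference equals $1$ exactly if $a=2j-1$ and $(\tau,\tau+1)$ is labeled $e_j$. We call such a pair of consecutive days a *double*. Vertex $v$ has $\deg(v)$ doubles, and round $2j-1$ contains one double of each endpoint of $e_j$.

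**(c)** For $0\le a\le q$ and any tracks $\tau,\tau'$, we have $s(\tau',a+1)-s(\tau,a)\in\{0,1\}$. Hence
$$t(\tau,a+1)-t(\tau,a)\ge g,\qquad t(\tau-1,a+1)-t(\tau,a)<g\quad(\tau\ge2).$$

*Requests.* Call the first and last day of each of the rounds $1,3,\dots,2m-1$ a *guard*. Set $r^d=1$ on all track days and guards, and $r^d=0$ elsewhere. There are $Z(q+1)+2m$ requested days per cycle. By (a) and (b), the only pairs of consecutive requested days are the $2m$ doubles, and these are disjoint. All numbers in the instance are polynomial in $n+m$.

**Claim 1.** *In a feasible schedule, each worker has at most $q+1$ work periods per cycle. A worker with $q+1$ periods works precisely on the days of one track.*

*Proof of Claim.* Consecutive periods of a worker start at least $g$ days apart, and $D<(q+2)g$. This gives the first statement. If there are $q+1$ periods, consecutive starts are also at most $g+m$ days apart.

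Such a worker cannot work on a guard, which would be a period by itself. After the first day of round $2j-1$, the next start would lie among the first $m+1$ days of round $2j$. Before the last day of round $2j-1$, the previous start would lie among the last $m+1$ days of round $2j-2$. None of these days is requested.

Now number all track days in $\mathbb Z$ chronologically. The track day numbered $i+Z-1$ is less than $g$ days after the one numbered $i$. This follows from (a) if the latter is on track $1$, and from (c) otherwise. So if a period ends at number $i$, the next one starts at number $i+Z$ or later. A cycle contains only $Z(q+1)$ track days. Hence all $q+1$ periods are single days, and their numbers increase in steps of exactly $Z$. They form a track. ∎

We say that such a worker *follows* the track.

**Claim 2.** *If the instance is feasible, then $H$ has an independent set of size $k$.*

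*Proof of Claim.* Fix a feasible schedule. Let $F$ be the number of followed tracks. Call a double *split* if its days belong to different workers, and let $h$ be the number of split doubles. The total number of work periods per cycle is
$$Z(q+1)+2m-(2m-h)=Z(q+1)+h.$$
By Claim 1, it is at most $qN+F$. Therefore
$$F-h\ge Z(q+1)-q(Z+1)=k. \tag{1}$$

Let $F_v$ and $h_v$ be the contributions of vertex $v$ to $F$ and $h$. View the tracks of $v$ as the nodes of a path whose edges are the doubles of $v$. Every double incident to a followed track is split.

If some track of $v$ is not followed, root the path at that track. Each followed track then has its own split double towards the root, so $F_v-h_v\le0$. If all tracks of $v$ are followed, then all its doubles are split and $F_v-h_v=1$. In this case we call $v$ *full*. By (1), at least $k$ vertices are full.

Suppose that both endpoints of $e_j$ are full. Round $2j-1$ contains $Z+2$ requested days, and both its doubles are split. These days therefore belong to $Z+2$ different work periods. Any two of them are less than $g$ days apart, so they need $Z+2>N$ different workers. Hence the full vertices are independent. ∎

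**Claim 3.** *If $H$ has an independent set $I$ of size $k$, then the instance is feasible.*

*Proof of Claim.* Give each track of a vertex in $I$ its own worker. By (c), these plans are admissible. Let $Z'$ be the number of remaining tracks, so that $N'=Z'+1$ workers remain.

Partition the remaining requested days into *blocks*: each remaining double is a block, and each other day is a block by itself. The remaining tracks contain $\sum_{v\notin I}\deg(v)=Z'-(n-k)$ doubles. So the number of blocks per cycle is
$$Z'(q+1)+2m-\bigl(Z'-(n-k)\bigr)=Z'q+q=qN'. \tag{2}$$

Any window of $g$ consecutive days meets at most $N'$ blocks. To see this, note that by (c) it contains at most one day of each remaining track. If it contains at most one guard, we are done. Otherwise it is exactly a round $2j-1$. Some endpoint of $e_j$ lies outside $I$, so two of the $Z'+2$ remaining requested days in this round form a single block.

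Number the blocks in $\mathbb Z$ chronologically, and give block $i$ to remaining worker $i\bmod N'$. By (2), the resulting plans are $D$-periodic. Suppose that block $i$ ends on day $d$ and block $i+N'$ starts before day $d+g$. Then the window $d,\dots,d+g-1$ meets $N'+1$ blocks, which is impossible. All plans are therefore admissible. ∎

Claims 2 and 3 prove the theorem. ∎

*Remark.* If $H$ is a single edge and $k=2$, the construction gives $D=40$, $N=5$ and $l_o=12$. The requested days, grouped by round, are
$$3,5,7,9\ \mid\ 13,17,18,21,22,25\ \mid\ 30,32,34,36 .$$
This instance is infeasible. In general, the window argument of Claim 3 also applies with $I=\emptyset$. So on every instance of the reduction, round robin serves the requests forever with $N$ workers and respects $l_o$. The hardness comes entirely from requiring each plan to repeat after $D$ days.

The reduction also covers requests that are bounded from one side only.

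**Corollary 4.** *The Cyclic LDODOSP is strongly NP-complete if $r_u^d=N$ for all $d$ and the only nontrivial bounds are $l_o$ and $u_w=2$. The same holds if $r_l^d=0$ for all $d$ and the only nontrivial bounds are $l_w$ and $u_o=2$.*

*Proof.* Use the requests above as lower requests and add $u_w=2$. A solution for the exact requests satisfies this bound, because no three consecutive days are requested.

Conversely, take a solution of the new instance and delete surplus work days until the requests are met exactly. Work periods have at most two days, so no deletion cuts a period in two. Off periods only grow, and $l_o$ is preserved. The second statement follows by complementation. ∎

## 4 Counters

We use periodic versions of the two kinds of partial sums introduced by Nießen and Paschmanns (2024).

**Definition 5.** Let $n\ge0$ be a real number and $\kappa\ge 0$ an integer. Consider functions $\mathbb Z\to\mathbb R$ that increase by exactly $n\kappa$ every $D$ days.

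An *$(n,\kappa)$-work counter* is such a function $W$ satisfying, for all $d$,
$$0\le W(d)-W(d-1)\le n,$$
$$W(d+u_w+1)-W(d)\le u_w n,\qquad W(d+u_o+1)-W(d)\ge n .$$
Its *staffing* on day $d$ is $W(d)-W(d-1)$.

An *$(n,\kappa)$-period counter* is a pair $(S,T)$ of such functions, both nondecreasing, satisfying, for all $d$,
$$T(d+l_w)\le S(d),\qquad S(d+l_o)\le T(d)+n, \tag{3}$$
$$S(d)\le T(d+u_w),\qquad T(d)+n\le S(d+u_o). \tag{4}$$
Its *staffing* on day $d$ is $S(d)-T(d)$.

In both cases, the inequality containing $u_w$ or $u_o$ is omitted when that bound is trivial. We call $\kappa$ the *rate*.

A counter is determined by at most $2D$ values, which are subject to $O(D)$ inequalities. Each inequality bounds a difference of two values by an integer multiple of $n$. The staffing always lies in $[0,n]$. For period counters, this follows from (3) and monotonicity.

**Lemma 6.** *The staffings of integral $(1,\kappa)$-work counters are exactly the plans with $\kappa$ work days per cycle that respect $u_w$ and $u_o$. The staffings of integral $(1,\kappa)$-period counters, over all $0\le\kappa\le D$, are exactly the plans that respect all four local bounds.*

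*Proof.* For work counters, take $W$ to be the partial sums of the plan. The inequalities then exclude $u_w+1$ consecutive work days and $u_o+1$ consecutive days off.

For period counters, first let $x$ be a plan that respects the local bounds. If $x$ is constant, take $S=x$, $T=0$ and $\kappa=0$. Otherwise, number its work periods consecutively by the integers, and let $\kappa$ be their number per cycle. Let $S(d)$ be the number of the last period starting on or before day $d$. Let $T(d)$ be the number of the last period ending before day $d$. Then $x=S-T$.

A period that ends before day $d+l_w$ starts by day $d$. If a period starts by day $d+l_o$, its predecessor ends before day $d$. This gives (3). A period that starts by day $d$ ends before day $d+u_w$. If a period ends before day $d$, its successor starts by day $d+u_o$. This gives (4).

Conversely, let $(S,T)$ be an integral $(1,\kappa)$-period counter. Then $x=S-T$ is a plan. By (3), $x(d)=0$ implies that $T$ is constant on $[d,d+l_w]$, and $x(d)=1$ implies that $S$ is constant on $[d,d+l_o]$. So a work period beginning on day $d+1$ lasts at least $l_w$ days, and an off period beginning on day $d+1$ lasts at least $l_o$ days.

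If $u_w$ is nontrivial and $x=1$ on $[d,d+u_w]$, then $S$ is constant there. Thus $T(d+u_w)=S(d)-1$, contradicting (4). Likewise, if $u_o$ is nontrivial and $x=0$ on $[d,d+u_o]$, then $S(d+u_o)=T(d)$, again contradicting (4). ∎

The next two lemmas hold for both kinds of counters. Operations on counters are applied to all their values.

**Lemma 7.** *Let $n$ be an integer and $\pi$ an $(n,\kappa)$-counter.*

1. *Both $\lfloor\pi\rfloor$ and $\lceil\pi\rceil$ are $(n,\kappa)$-counters. On each day, their staffings differ from that of $\pi$ by less than $1$.*
2. *If $\pi$ is integral, its staffing is the sum of the staffings of $n$ integral $(1,\kappa)$-counters.*

*Proof.* For an integer $c$, the inequality $y-z\le c$ is preserved when both values are rounded down or both are rounded up. Moreover, the rounding changes $y-z$ by less than $1$. This proves the first statement.

The second statement is trivial for $n=0$. Otherwise, put $\pi_i=\lfloor(\pi+i)/n\rfloor$ for $i=0,\dots,n-1$. Each $(\pi+i)/n$ is a $(1,\kappa)$-counter, and hence so is $\pi_i$. Since $\pi$ is integral, $\sum_i\pi_i=\pi$. ∎

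The second statement is the round-robin assignment written as a formula. As $i$ increases, $\pi_i$ changes at most $2D$ times. We can therefore list the distinct plans with their multiplicities in polynomial time.

The following balancing step is the idea behind the decomposition theorem of Gijswijt (2005).

**Lemma 8.** *Any $N$ integral counters with $n=1$ can be replaced by $N$ such counters with the same sum whose rates differ by at most one. The new rates lie between the smallest and the largest old rate.*

*Proof.* Suppose that $\pi$ and $\pi'$ have rates $\kappa$ and $\kappa+\delta$ with $\delta\ge2$. The convex combinations
$$\rho=\frac{(\delta-1)\pi+\pi'}{\delta},\qquad \rho'=\frac{\pi+(\delta-1)\pi'}{\delta}$$
are counters with $n=1$ and rates $\kappa+1$ and $\kappa+\delta-1$. Their sum $\pi+\pi'$ is integral, so it equals $\lfloor\rho\rfloor+\lceil\rho'\rceil$. By Lemma 7, we may replace $\pi$ and $\pi'$ by $\lfloor\rho\rfloor$ and $\lceil\rho'\rceil$. This decreases the sum of the squared rates, so the process terminates. ∎

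## 5 Upper bounds

We now consider instances without local lower bounds. For exact requests, tractability is a special case of Gijswijt's (2005) theorem on circular-ones systems. We include the short argument and extend it to some instances with request intervals.

**Proposition 9.** *The Cyclic UDODOSP can be decided with $O(D^2)$ arithmetic operations if the requests are exact, or if at least one of $u_w$ and $u_o$ is trivial.*

*Proof.* We may assume $D-U_o\le U_w$, since otherwise no plan is admissible.

Suppose first that the requests are exact, with sum $K$ per cycle. Feasibility requires $N(D-U_o)\le K\le NU_w$, so assume this. Write $K=\kappa N+n_2$ with $0\le n_2<N$, and let $n_1=N-n_2$. Let $R$ be an integral function with $R(d)-R(d-1)=r^d$.

By Lemmas 6 and 8, the instance is feasible if and only if it has a solution in which $n_1$ workers have $\kappa$ work days and $n_2$ workers have $\kappa+1$. By Lemma 7, this holds if and only if there is an integral $(n_1,\kappa)$-work counter $W$ such that $R-W$ is an $(n_2,\kappa+1)$-work counter. These conditions are $O(D)$ difference constraints on $D$ values of $W$, with integer right-hand sides. The Moore–Bellman–Ford algorithm solves them.

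Now allow request intervals. By complementation, we may assume that $u_w$ is the trivial bound. Put $K^*=\min\{\sum_d r_u^d,\;NU_w\}$. In a feasible schedule, add work days on days with staffing below $r_u^d$ until the total is $K^*$. This preserves the local bounds and the requests. Lemma 8 then restores the global bounds.

So it suffices to look for solutions with total $K^*$. If $K^*=\sum_d r_u^d$, these solve the instance with exact requests $r_u$. Otherwise $K^*=NU_w$, and we need an integral $(N,U_w)$-work counter whose staffing meets the requests. This is again a system of difference constraints. ∎

Theorem 3 and Proposition 9 complete the classification for exact requests. A set of permitted bounds gives an NP-complete problem if it contains $l_w$ or $l_o$, and a polynomial one otherwise.

## 6 Local bounds

Although the Cyclic LDODOSP is NP-complete, a tolerance of one worker per day makes it tractable. The same proof applies to the entire Cyclic UDODOSP.

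**Theorem 10.** *There is a polynomial-time algorithm that, given an instance of the Cyclic LDODOSP or the Cyclic UDODOSP, either correctly reports infeasibility or returns $N$ admissible plans whose staffing lies in $[r_l^d-1,\;r_u^d+1]$ on every day $d$. The output consists of $O(D)$ distinct plans with multiplicities.*

*Proof.* For the LDODOSP, use period counters and let $\mathcal K=\{0,\dots,D\}$. For the UDODOSP, use work counters and let $\mathcal K=\{D-U_o,\dots,U_w\}$. By Lemma 6, the admissible plans are the staffings of the integral $(1,\kappa)$-counters with $\kappa\in\mathcal K$.

For each pair $\kappa_1,\kappa_2\in\mathcal K$ with $\kappa_2-\kappa_1\in\{0,1\}$, consider the following system:

- $n_1,n_2\ge0$ and $n_1+n_2=N$;
- $\pi_i$ is an $(n_i,\kappa_i)$-counter for $i=1,2$;
- on each day $d$, the two staffings add up to a value in $[r_l^d,r_u^d]$.

Since the rates are fixed, this is a linear system with $O(D)$ variables and constraints. The values of $n_1$ in its solutions form a closed interval, possibly empty, which we compute by linear programming. We can thus find a solution with integral $n_1$ and $n_2$ whenever one exists.

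If the instance is feasible, one of these $O(D)$ systems has such a solution. Indeed, apply Lemma 8 to a feasible schedule and add up the counters of equal rate. So if none of the systems has such a solution, we may report infeasibility.

Otherwise, take such a solution and round both counters down. By Lemma 7, they split into $n_1+n_2=N$ admissible plans, of which $O(D)$ are distinct. Each of the two staffings changes by less than $1$. The total staffing on day $d$ is therefore an integer strictly between $r_l^d-2$ and $r_u^d+2$. ∎

**Corollary 11.** *Unless P = NP, the interval in Theorem 10 cannot be replaced by $[r_l^d,N]$ or by $[0,r_u^d]$ for the Cyclic LDODOSP.*

*Proof.* Such an algorithm would decide one of the two problems in Corollary 4. ∎

## 7 Optimizing the number of workers

Consider the Cyclic LDODOSP with lower requests only, not all of them zero. Assume that some workforce can meet them, and let $\mathrm{OPT}$ be the smallest such workforce. In the non-cyclic setting, this number can be computed in polynomial time (Nießen & Paschmanns, 2024).

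Keeping $r_l^d$ of the workers on duty on each day $d$ shows that $\mathrm{OPT}\le\sum_d r_l^d$. Every $N\ge\mathrm{OPT}$ is feasible, since plans can be duplicated. A binary search with Theorem 10 therefore finds at most $\mathrm{OPT}$ admissible plans that leave each day short by at most one worker.

This shortage cannot be avoided by allowing an arbitrarily small fraction of additional workers. The proof encodes a problem of stabbing objects by horizontal and vertical lines, of the kind studied by Hassin and Megiddo (1991) and Kovaleva and Spieksma (2006).

**Theorem 12.** *Unless P = NP, there is no polynomial-time approximation scheme for $\mathrm{OPT}$, even if all lower requests lie in $\{0,1\}$, $l_w=u_w=2$ and $u_o=l_o+1$.*

*Proof.* Minimum Vertex Cover on cubic graphs has no such scheme unless P = NP (Alimonti & Kann, 2000). Let $H$ be a cubic graph with vertices $1,\dots,n$, edges $e_1,\dots,e_m$ and vertex cover number $c$. Set
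$$g=2n+4m,\qquad D=g(g+1),\qquad l_w=u_w=2,\qquad l_o=g-2,\qquad u_o=g-1 .$$

Consecutive work periods of an admissible plan start $g$ or $g+1$ days apart. The only nonnegative integer solutions of $\alpha g+\beta(g+1)=D$ are $(g+1,0)$ and $(0,g)$. So every admissible plan repeats after $g$ days or after $g+1$ days.

By the Chinese remainder theorem, we can identify day $d$ with the cell in row $d\bmod g$ and column $d\bmod(g+1)$ of a table. The admissible plans are then exactly the pairs of cyclically adjacent rows and the pairs of cyclically adjacent columns.

For each edge $e_j=\{u,v\}$, request one worker in each of the cells
$$(2u,\,4j-1),\qquad(2n+2j,\,4j),\qquad(2v,\,4j+1).$$
Call the second one the *middle cell* of $e_j$. The other two are its *end cells*, belonging to $u$ and $v$ respectively.

Given a vertex cover, use one pair of rows to cover the end cells of each of its vertices. For each edge, one pair of columns covers the middle cell and the remaining end cell, if there is one. Hence $\mathrm{OPT}\le m+c$.

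Conversely, take a solution with $N$ workers. For each edge, select a worker who covers its middle cell. This worker covers no cell of another edge and at most one end cell. So the $m$ selected workers are distinct, and every edge has an end cell covered by one of the other $N-m$ workers. All end cells covered by a single plan belong to the same vertex. We thus obtain a vertex cover of size at most $N-m$.

Since $m\le3c$, a solution with at most $(1+\epsilon)\mathrm{OPT}$ workers yields a vertex cover of size at most $(1+4\epsilon)c$. ∎

## 8 Summary

Over a finite horizon, a local lower bound makes the DODOSP hard only in combination with a global bound. We have shown that when every worker repeats their own plan, the lower bound alone suffices. This completes the classification of the cyclic problem for exact requests. All local bounds can nevertheless be handled in polynomial time if each request may be missed by one worker in either direction, and neither direction can be dropped unless P = NP.

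Two questions remain. First, we have not determined the complexity of the Cyclic UDODOSP with request intervals when both $u_w$ and $u_o$ are nontrivial. For this case we only have the guarantee of Theorem 10. Second, the lower bound in our reduction grows with the input. It would be interesting to know whether the Cyclic LDODOSP with fixed local bounds can be decided in time polynomial in $D$ and $\log N$.
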